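# Through the Strait: Shortest Anchors for Pooled Text Classifiers in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchors (Ribeiro et al., 2018) explains a prediction by a shortest set of words that preserves it with high probability. Lopardo et al. (2023) described this set for linear classifiers and conjectured that, for neural networks, it can be read from the gradient. We solve the underlying optimization problem for every classifier that pools its words into an $L$-bit state, by any commutative and associative operation, and then applies an arbitrary function to that state. For a document of $b$ words and any slack $\eta$, a deterministic algorithm running in time $\exp(\mathrm{poly}(L,\log b,1/\eta))$ returns an anchor that is no longer than the optimal one and misses the required precision by at most $\eta$. No smoothness, monotonicity or margin is assumed, and words may be replaced according to any independent distributions or a bigram language model. We also show that quasi-polynomial time is necessary under the Exponential Time Hypothesis, and that a second pooling layer makes the problem NP-hard. Finally, methods based on values and derivatives can need exponentially many evaluations, already with two first-layer neurons.

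## 1 INTRODUCTION

An anchor is a set of words of a document such that the prediction rarely changes when the other words are perturbed. The explanation that a user is meant to see is the shortest such set. Lopardo et al. (2023) call this ideal procedure *exhaustive Anchors*. They determine its output for elementary if-then rules and, through a Gaussian approximation, for linear models. Experiments led them to conjecture that a first-order approximation predicts its output for all differentiable classifiers, which would give a fast way to explain neural networks.

The question behind this conjecture is whether access to the model lets us avoid searching through $2^b$ sets. For unrestricted models it does not, unless P = NP (Wäldchen et al., 2021). But TF-IDF classifiers have a property on which the analysis of Lopardo et al. already relies: they merge the words into a single representation, and the order of merging is irrelevant. We show that this property suffices as soon as the representation is short. The layers that come after it play no role.

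Section 2 introduces the models and the sampling schemes. Section 3 states the main theorem, and Section 4 gives the steps of its proof. Section 5 applies it to neural networks and establishes its limits.

**Contributions.**

- We approximate exhaustive Anchors, with no loss in length, for every pooled classifier (Theorem 1).
- For sum pooling, we show that the precision is controlled by a few additive statistics, however irregular the classifier (Propositions 1–4).
- We reduce every commutative pooling operation to sum pooling (Proposition 5).
- We show that derivatives cannot predict anchors in general, even for networks that Theorem 1 handles in quasi-polynomial time (Proposition 6).
- We show that quasi-polynomial time, the slack $\eta$ and the single pooling layer are all necessary (Proposition 7).

All proofs are in the Appendix. The polynomial in our exponent has large degree: the result locates the complexity of the problem and is not a practical implementation.

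**Related work.** Short anchors, also called probabilistic sufficient reasons, are hard to compute or approximate for circuits (Wäldchen et al., 2021) and decision trees (Arenas et al., 2022; Kozachinskiy, 2023). Blanc et al. (2021) find anchors for most inputs, with length polynomial in the *average* certificate complexity of the model. Bassan et al. (2026) treat worst-case sufficiency for neural additive models. The closest result is that of Subercaseaux et al. (2025), who obtain optimal length, with a slack in precision, for a linear classifier under the uniform distribution. To our knowledge, no such guarantee was available for general networks with even two first-layer neurons.

Our problem is also one of expected utility maximization. Existing schemes need a regular utility (Li and Deshpande, 2011; Li and Yuan, 2013), or a threshold together with restricted distributions (De, 2018). For variables with a common support of size $k$, the exponent in De's scheme is exponential in $k$. Ours is polylogarithmic in the number of states, and the utility is arbitrary. From these works we take dynamic programming over signatures, moment matching and compound Poisson approximation.

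Almost periods and dissociated sets come from additive combinatorics (Croot and Sisask, 2010; Chang, 2002). We also use sampling arguments in the style of Althöfer (1994) and Clarkson (1995). Proposition 5 is related in spirit to the simulation of streaming algorithms by linear sketches (Li et al., 2014; Hosseini et al., 2019), where the updates are invertible. Ours need not be.

## 2 ANCHORS FOR POOLED CLASSIFIERS

### 2.1 Setting and notation

The document to explain is $\xi=(\xi_1,\dots,\xi_b)$, and $f(\xi)=1$. A *commutative monoid* $(\mathcal S,+)$ is a set with a commutative and associative operation and a neutral element $0$.

**Definition 1 (Pooled classifier).** A classifier is *pooled* if
$$f(z)=h\big(e_1(z_1)+\dots+e_b(z_b)\big),$$
where the embeddings $e_i$ take values in a finite commutative monoid $\mathcal S$, and the *head* $h:\mathcal S\to[0,1]$ is arbitrary.

We set $N=|\mathcal S|\ge2$ and $L=\lceil\log_2N\rceil$. For instance, summing embeddings with $r$ coordinates of $B$ bits can be done in $\mathbb Z_q^r$, with $q$ large enough to prevent overflow. This gives $L=O(r(B+\log b))$ and covers the first layer of a network on TF-IDF.

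With fixed-point summands, mean pooling and attention with a fixed query are ratios of such sums. Coordinatewise maxima and saturating counters are monoids that are not groups. Several poolings can be run side by side. Thus Definition 1 includes quantized Deep Sets (Zaheer et al., 2017).

### 2.2 The sampling

We describe candidate anchors and their perturbations by a single object.

**Definition 2 (Sampling graph).** A *sampling graph* is a directed acyclic multigraph with a source and a sink. Each edge $a$ carries a cost and a random variable $Y_a\in\mathcal S$, and these variables are independent. For a path $V$, we write $\mathrm{cost}(V)$ for its total cost and $X_V=\sum_{a\in V}Y_a$. An *anchor* is a path $A$ from source to sink, and
$$\mathrm{Prec}(A)=\mathbb E[h(X_A)].$$

Let $n\ge2$ bound the numbers of nodes and edges, and set $\ell=\lceil\log_2n\rceil$. The following schemes all have $n=O(b^2)$.

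1. **Independent replacement.** Join node $i-1$ to node $i$ by two edges. One has cost $1$ and the constant value $e_i(\xi_i)$. The other has cost $0$ and carries the embedding of the perturbed word. In the *default sampling*, that word is $\xi_i$ or UNK with probability $1/2$ each (Lopardo et al., 2023, Proposition 1).
2. **Word counts.** Use one stage per distinct word. A word of multiplicity $m_j$ has one edge for each number $k\le m_j$ of anchored occurrences. This edge may carry any function of the count $k+\mathrm{Bin}(m_j-k,1/2)$.
3. **Bigram replacement.** Draw the document from a Markov chain that gives $\xi$ positive probability, conditionally on the anchored words. The gaps between these words are independent. An edge $(i,j)$ means that $j$ is the next anchored position after $i$, and carries the pooled value of positions $i+1,\dots,j$. Its law is computed by the forward recursion.

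The empty anchor can be excluded by keeping two copies of each node, to record whether a word has been anchored yet. Costs need not count words. In the second scheme, charging each anchored word its negative log-frequency maximizes the *coverage* when words occur independently in the corpus.

The input consists of the tables of $+$ and $h$, and the graph with its costs and laws. All numbers are rational. Running times omit a factor polynomial in the input length.

## 3 APPROXIMATING EXHAUSTIVE ANCHORS

Given a tolerance $\varepsilon$, exhaustive Anchors returns an anchor $A^\star$ of minimum cost among those with precision at least $1-\varepsilon$.

**Theorem 1 (Shortest anchors for pooled classifiers).** There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $\mathcal S$, $h$, a sampling graph and $\eta\in(0,1/2]$, it runs in time
$$\exp\Big(\big(\log(nN)/\eta\big)^{C}\Big)$$
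and outputs a list of anchors with their exact precisions. For every anchor $A$, the list contains an anchor $A'$ such that
$$\mathrm{cost}(A')\le\mathrm{cost}(A),\qquad \mathrm{Prec}(A')\ge\mathrm{Prec}(A)-\eta .$$

Let $\hat A$ be the cheapest listed anchor with precision at least $1-\varepsilon-\eta$. Then
$$\mathrm{cost}(\hat A)\le \mathrm{cost}(A^\star),\qquad \mathrm{Prec}(\hat A)\ge1-\varepsilon-\eta. \tag{1}$$
If $A^\star$ is the only anchor satisfying these two inequalities, it is recovered exactly.

In plain words, **a shortest anchor can be found in time quasi-polynomial in the document length and the number of pooled states**, however long that anchor is. For comparison, enumerating how many words of each embedding value are anchored can take $b^{N}$ steps, which is doubly exponential in $L$.

## 4 ANALYSIS OF THE ALGORITHM

The main difficulty is that $h$ is arbitrary. It may test the residue of a neuron modulo some integer, so a Gaussian approximation of the pooled vector says nothing about the precision. We obtain smoothness from the perturbation instead.

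### 4.1 Sum pooling

In this subsection, $\mathcal S$ is an abelian group. We call $g\in\mathcal S$ a *$\delta$-period* of a random variable $X$ if $d_{\mathrm{TV}}(X+g,X)\le\delta$.

A *basis* is any sequence $G=(g_1,\dots,g_d)$ in $\mathcal S$ with $d\le L$. We write $\pi(u)=\sum_ju_jg_j$ for $u\in\mathbb Z^d$, and
$$\langle G\rangle=\pi(\{-1,0,1\}^d),\qquad \alpha_a=\min_{z\in\mathcal S}\mathbb P\big(Y_a\notin z+\langle G\rangle\big).$$

**Proposition 1 (Most fluctuations are almost periods).** Let $\delta\in(0,1)$ and $m=2L/\delta^2$. Every anchor can be cut into at most $L+1$ consecutive segments, each segment $V$ having a basis $G$ such that:

1. every element of $G$ is a $\delta$-period of the sum of the variables that precede $V$;
2. $\sum_{a\in V}\alpha_a\le m$.

The coordinates given by $G$ are those in which a Gaussian approximation will be valid. Fix $G$ and a threshold $\alpha\in(0,1)$. An edge is *heavy* if $\alpha_a>\alpha$, and *light* otherwise.

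For a light edge, let $z_a$ attain the minimum defining $\alpha_a$. Let $S_a$ and $S'_a$ be independent, with the laws of $Y_a$ conditioned to lie inside and outside $z_a+\langle G\rangle$ respectively. If $\alpha_a=0$, set $S'_a=0$. Write $S_a=z_a+\pi(C_a)$, where $C_a\in\{-1,0,1\}^d$ is a fixed function of $S_a$.

Let $[\cdot]$ round each entry up to a multiple of $1/(nL)$. The *signature* of a path $V$ consists of its set of heavy edges and of the following sums over its light edges:
$$\sum z_a,\qquad \sum[\mathbb E\,C_a],\qquad \sum[\mathrm{Cov}\,C_a],\qquad w_V=\sum[\alpha_a].$$
The *jump measure* of $V$ is $\nu_V=\sum\alpha_a\,\mathrm{Law}(S'_a-S_a)$, again summed over light edges. Its mass is at most $w_V$. We compare signed measures through the seminorm
$$\|\mu\|_h=\max\Big\{|\mu(\mathcal S)|,\ \max_{s\in\mathcal S}\Big|\sum_y\mu(y)h(s+y)\Big|\Big\}.$$

**Proposition 2 (Signatures control the precision).** Let $V$ and $V'$ have the same signature. Let $X$ be independent of their variables, and assume that every element of $G$ is a $\delta$-period of $X$. Then, for an absolute constant $C_1\ge1$,
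$$\big\|\mathrm{Law}(X+X_V)-\mathrm{Law}(X+X_{V'})\big\|_h\le C_1\delta L^2\ell+2\sqrt{\alpha L}+2\alpha w_V+2\|\nu_V-\nu_{V'}\|_h .$$

The first term does not grow with $w_V$. This is essential, since Proposition 1 allows $w_V$ to be of order $L/\delta^2$.

Jump measures have $N$ coordinates, too many to store in a signature. They can nevertheless be matched.

**Proposition 3 (Short lists).** Fix $G,\alpha,m$ and $\tau\in(0,1)$. In time
$$\exp\big(O(\ell m/\alpha+L^2\log(nL)+L^2/\tau^2)\big),$$
one can list paths so that the following holds. Every path $V$ with at most $m/\alpha$ heavy edges has a listed path $V'$ with the same endpoints, the same signature, no larger cost, and
$$\|\nu_V-\nu_{V'}\|_h\le\ell\tau w_V .$$

The algorithm for sum pooling builds these lists for every basis. It then outputs all anchors obtained by concatenating at most $L+1$ listed paths.

**Proposition 4 (Sum pooling).** Theorem 1 holds when $\mathcal S$ is a group, with $|\mathrm{Prec}(A')-\mathrm{Prec}(A)|\le\eta$.

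Under the default sampling, each $\alpha_a$ is $0$ or $1/2$. All jump measures then vanish, and the list does not depend on $h$. Hence **one list serves every head**: it approximates the law of the pooled state of each of the $2^b$ anchors in total variation.

### 4.2 Arbitrary pooling

The preceding results use subtraction, which a maximum or a saturating counter does not have. The next result removes this restriction.

A *linearization* consists of a finite abelian group $\Gamma$, a map $\phi_a:\mathcal S\to\Gamma$ for each edge, and a head $h':\Gamma\to[0,1]$. It defines
$$\mathrm{Prec}'(A)=\mathbb E\Big[h'\Big(\sum_{a\in A}\phi_a(Y_a)\Big)\Big].$$

**Proposition 5 (Every pooling reduces to a sum).** In time $\exp(\mathrm{poly}(L,\ell,1/\eta))$, one can construct a collection of linearizations, each with $\log|\Gamma|\le\mathrm{poly}(L,\ell,1/\eta)$, such that:

1. $\mathrm{Prec}'(A)\le\mathrm{Prec}(A)$ for every linearization in the collection and every anchor $A$;
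2. for every anchor $A$, some linearization in the collection has $\mathrm{Prec}'(A)\ge\mathrm{Prec}(A)-\eta$.

The idea is to record a few of the sampled values exactly. They form a reserve, in the presence of which all the other values add like integer vectors.

## 5 ANCHORS ON NEURAL NETWORKS

Consider a network on TF-IDF whose first layer $W$ has $r$ neurons. Assume that its weights and the inverse document frequencies $v_j$ are $B$-bit fixed-point numbers. In the word-count graph, let a word with random count $M_j$ contribute
$$(M_jv_jW_{\cdot j},\ M_j^2v_j^2).$$
The sum of these vectors determines the output, with or without $\ell_2$ normalization of the input. Theorem 1 therefore gives the following.

**Corollary 1 (Networks with a narrow first layer).** For such a network, an anchor satisfying (1) can be found with $\exp(\mathrm{poly}(r,B,\log b,1/\eta))$ operations and evaluations of the remaining layers. Their depth, width and activations are unrestricted.

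This algorithm reads the first layer. It cannot be replaced by one that only reads gradients.

**Proposition 6 (Derivatives do not predict anchors).** Let $b\ge100$ be a multiple of $10$ and let $10\le k\le b/2$. Take a document with vectorization $(1,\dots,1)$ and the default sampling. There is a random smooth score $g$, a function of two linear forms with coefficients in $\{0,1\}$, such that $f=\mathbf 1_{g>1/2}$ has an anchor of length $k$ and precision $1$, and the following holds.

Any algorithm that obtains $g$ and all its derivatives at $t$ adaptively chosen points of $[0,1]^b$ finds an anchor of length at most $b/2$ and precision at least $0.6$ with probability at most $(t+1)e^{-k/200}$.

With $k$ of order $\sqrt b$, such methods need $e^{\Omega(\sqrt b)}$ evaluations, while Corollary 1 takes quasi-polynomial time. In particular, **the first-order conjecture fails as a statement about all differentiable classifiers**. This does not contradict the agreement that Lopardo et al. observed on particular trained networks.

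**Proposition 7 (Limits of the theorem).** The following hold with a number of states polynomial in $b$.

1. Under the Exponential Time Hypothesis (ETH), achieving (1) requires time $b^{\tilde\Omega(\log b)}$ for some constant $\eta>0$. This holds for three first-layer neurons and independent removal of words at a common rate.
2. Achieving (1) with $\eta=0$ is NP-hard for three first-layer neurons and the default sampling.
3. Allow a second pooling layer, whose embeddings depend on the output of the first. Then achieving (1) is NP-hard for some constants $\varepsilon,\eta>0$ and the default sampling.

## 6 CONCLUSION

A single commutative bottleneck makes exhaustive Anchors approximable in quasi-polynomial time, whatever the rest of the model does. Under ETH this is optimal up to the degree of the polynomial in the exponent, and the result does not extend to two pooling layers unless NP has quasi-polynomial algorithms.

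Two questions remain. The first is to find the right degree. The second concerns the default sampling: our quasi-polynomial lower bound uses a small removal rate, and we do not know whether it persists at rate $1/2$.

# Appendix

**Organization of the Appendix.** Section A proves the propositions and Theorem 1. It relies on three lemmas, stated and proved in Section B. Entropies are in nats.

## A PROOFS

### A.1 Proof of Proposition 1: Most fluctuations are almost periods

Let $Y_1,\dots,Y_k$ be the variables along the anchor, and $X_i=Y_1+\dots+Y_i$, with $X_0=0$. In a group, $H(X_i\mid Y_i)=H(X_{i-1})$. Hence the mutual informations
$$I_i=I(Y_i;X_i)=H(X_i)-H(X_{i-1})$$
sum to at most $L$. Set $t_i(y)=d_{\mathrm{TV}}(X_{i-1}+y,X_i)$. Pinsker's inequality gives $\mathbb E[t_i(Y_i)^2]\le I_i/2$, so
$$\mathbb P\big(t_i(Y_i)>\delta/2\big)\le2I_i/\delta^2 .$$

Let $P_i$ be the set of $\delta$-periods of $X_i$, and let $z_i$ minimize $t_i$. If $t_i(y)\le\delta/2$, then $t_i(z_i)\le\delta/2$ too, and the triangle inequality gives $y-z_i\in P_{i-1}$. Therefore
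$$\mathbb P(Y_i\notin z_i+P_{i-1})\le2I_i/\delta^2. \tag{2}$$

Convolution contracts total variation, so $P_0\subseteq P_1\subseteq\cdots$. Call a set *dissociated* if its subset sums are distinct. Such a set has at most $L$ elements. By successive extension, choose $G_0\subseteq G_1\subseteq\cdots$ with $G_i$ a maximal dissociated subset of $P_i$.

If $g\in P_i\setminus G_i$, two distinct subsets of $G_i\cup\{g\}$ have the same sum. Since $G_i$ is dissociated, exactly one of them contains $g$. It follows that $P_i\subseteq\langle G_i\rangle$.

Give the $i$-th edge the basis $G_{i-1}$, and cut the anchor wherever the basis changes. There are at most $L+1$ segments. A segment starting at edge $i$ has basis $G_{i-1}\subseteq P_{i-1}$, which is the first claim. Summing (2) gives the second. ∎

### A.2 Proof of Proposition 2: Signatures control the precision

Convolution with a probability measure does not increase $\|\cdot\|_h$. For two probability measures, $\|\mu-\mu'\|_h\le d_{\mathrm{TV}}(\mu,\mu')$. The heavy edges contribute the same independent summand to both sides, so we discard them.

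**Step 1: separating the jumps.** Let $J$ contain each light edge $a$ of $V$ independently with probability $\alpha_a$. Take $J$ and all the $S_a,S'_a$ independent. Then $X_V$ has the law of $S+D$, where
$$S=\sum_aS_a,\qquad D=\sum_{a\in J}(S'_a-S_a).$$
The variables $S$ and $D$ share summands, but they are nearly independent. For a fixed set $J$, the chain rule gives
$$I\big(S;(S_a)_{a\in J}\big)=\sum_{a\in J}I\big(S;S_a\mid (S_{a'})_{a'\in J,\,a'<a}\big)\le\sum_{a\in J}I\big(S;S_a\mid (S_{a'})_{a'<a}\big).$$
Indeed, by independence each term equals $H(S_a)$ minus a conditional entropy of $S_a$, and more conditioning lowers that entropy.

Now $D$ is a function of $J$, the $S'_a$ and $(S_a)_{a\in J}$, and the first two are independent of all the $S_a$. Averaging over $J$ and using $\alpha_a\le\alpha$,
$$I(S;D)\le\alpha\sum_aI\big(S;S_a\mid (S_{a'})_{a'<a}\big)=\alpha H(S)\le\alpha L .$$
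By Pinsker's inequality, making $D$ independent of $S$ changes the law of $S+D$ by at most $\sqrt{\alpha L}$ in total variation.

**Step 2: comparing the jumps.** Let $\Pi(\nu)=e^{-\nu(\mathcal S)}\sum_{k\ge0}\nu^{*k}/k!$ be the compound Poisson law. A Bernoulli and a Poisson variable of mean $\alpha_a$ can be coupled to differ with probability at most $\alpha_a^2$. Thus
$$d_{\mathrm{TV}}\big(\mathrm{Law}(X_V),\ \mathrm{Law}(S)*\Pi(\nu_V)\big)\le\sqrt{\alpha L}+\alpha w_V. \tag{3}$$
The same bound holds for $V'$, as $w_{V'}=w_V$.

Set $\mu=\nu_{V'}-\nu_V$. The derivative of $t\mapsto\Pi(\nu_V+t\mu)$ is $\Pi(\nu_V+t\mu)*(\mu-\mu(\mathcal S)\mathbf 1_{\{0\}})$. Integrating over $[0,1]$ gives
$$\|\Pi(\nu_V)-\Pi(\nu_{V'})\|_h\le2\|\nu_V-\nu_{V'}\|_h. \tag{4}$$

**Step 3: comparing the rest.** We have $S=z+\pi(C_V)$, where $C_V=\sum_aC_a$ and $z=\sum_az_a$ is common to both paths. Each path has at most $n$ edges. Equality of signatures therefore implies that the means and covariances of $C_V$ and $C_{V'}$ differ by at most $1/L$ in each entry.

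Lemma 1 gives a coupling, which we take independent of $X$, with $\mathbb E\|C_V-C_{V'}\|_1\le C_1L^2\ell$. Adding or subtracting basis elements one at a time shows that
$$d_{\mathrm{TV}}\big(X+\pi(u),X+\pi(u')\big)\le\delta\|u-u'\|_1 .$$
Averaging over the coupling,
$$d_{\mathrm{TV}}\big(X+\pi(C_V),X+\pi(C_{V'})\big)\le C_1\delta L^2\ell. \tag{5}$$
Combining (3) for both paths with (4) and (5) concludes the proof. ∎

### A.3 Proof of Proposition 3: Short lists

We first cover the nonnegative measures of mass at most $1$. Complete such a measure $\nu$ to a probability with a dummy point, and draw $t$ independent samples. The seminorm involves $N+1$ test functions with values in $[0,1]$. By Hoeffding's inequality, for some $t=O(L/\tau^2)$, the empirical measure restricted to $\mathcal S$ is within $\tau/2$ of $\nu$ with positive probability. Hence $(N+1)^t$ balls of radius $\tau/2$ suffice.

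To *prune* a collection of paths, first delete those with more than $m/\alpha$ heavy edges. Group the others by endpoints and signature, and scan each group by increasing cost. Keep a path only if its jump measure is at distance greater than $\tau w$ from those already kept, where $w$ is the common value of $w_V$ in the group.

If $w=0$, one path is kept. Otherwise, no two kept measures $\nu_V/w$ lie in the same ball, so at most $(N+1)^t$ paths are kept. The number of groups is at most
$$n^2\,(n+1)^{m/\alpha}\,N\,(2n^2L+1)^{L^2+L+1}.$$

The list of level $0$ contains all paths with at most one edge. The list of level $k$ is obtained by pruning all concatenations of two paths of level $k-1$. The bounds above give the announced time for $\ell$ levels.

We show by induction that every path $V$ with at most $2^k$ edges and at most $m/\alpha$ heavy edges has a representative of level $k$, with error at most $k\tau w_V$. The case $k=0$ is clear. Otherwise, split $V$ into two paths with at most $2^{k-1}$ edges each, and concatenate their representatives. Signatures, costs and jump measures are additive. The concatenation thus has the signature of $V$, no larger cost, and error at most $(k-1)\tau w_V$. Pruning retains a path of no larger cost within a further $\tau w_V$. Taking $k=\ell$ concludes the proof. ∎

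### A.4 Proof of Proposition 4: Sum pooling

Set $\theta=\eta/(4(L+1))$ and choose, in this order,
$$\delta=\frac{\theta}{C_1L^2\ell},\qquad m=\frac{2L}{\delta^2},\qquad \alpha=\min\Big\{\frac{\theta^2}{4L},\frac{\theta}{2(m+1)}\Big\},\qquad \tau=\frac{\theta}{2\ell(m+1)} .$$
These numbers and their inverses are bounded by $\mathrm{poly}(L,\ell,1/\eta)$. There are at most $(N+1)^L$ bases. Building all lists and all concatenations of at most $L+1$ listed paths therefore takes time $\exp(\mathrm{poly}(L,\ell,1/\eta))$. Each precision is computed exactly by at most $n$ convolutions.

Let $A$ be any anchor, cut as in Proposition 1. With respect to its basis, each segment $V$ has at most $m/\alpha$ heavy edges, and $w_V\le m+1$. Let $V'$ be its representative from Proposition 3.

Replace the segments by their representatives **from last to first**. When $V$ is replaced, the part of the path before it is still that of $A$, so its sum has the required periods. The part after it adds an independent variable. By Proposition 2, the precision changes by at most $4\theta$. The total change is at most $\eta$, and the cost never increases. ∎

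### A.5 Proof of Proposition 5: Every pooling reduces to a sum

We use the notions *spanned*, *divides* and *$K$-supplied*, and the notation $\Sigma T$, $Z_G$ and $c(y)$, all defined in Section B.2. Set
$$d_0=2L^2\ell,\quad K=d_0(d_0+1)L,\quad \beta=\frac{\eta}{2d_0},\quad M=\Big\lceil\frac{16(2K+1)L}{\beta}\Big\rceil,\quad R=\Big\lceil\frac{30M\ell}{\eta}\Big\rceil .$$

**Step 1: tracking schemes.** Order the nodes topologically. A *window* is the set of edges whose initial node lies in a given interval. Any run of consecutive edges of a path is the intersection of that path with a window.

A *scheme* consists of an integer $j_0\le\ell+1$ and, for each $j<j_0$, a union $W_j$ of $M$ windows and a set $G_j\subseteq\mathcal S$ of at most $2L^2$ elements. We let $W_{j_0}$ be the set of all edges. There are $\exp(\mathrm{poly}(L,\ell,1/\eta))$ schemes.

Let $E_j$ be the set of elements spanned by none of $G_1,\dots,G_{j-1}$, so that $E_1=\mathcal S$. A pair $(a,y)$ is *tracked* if $a\in W_j$ and $y\in E_j$ for some $j\le j_0$.

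Let $G$ be the concatenation of the $G_j$. It has length $d\le d_0$. If $(a,y)$ is not tracked, then $y\notin E_{j_0}$, so $G$ spans $y$. For an anchor $A$, let $T_A$ be the random family of those $Y_a$, $a\in A$, for which $(a,Y_a)$ is tracked. Define the event
$$\mathcal E_A=\big\{|T_A|\le R\ \text{ and }\ Z_G\text{ divides }\Sigma T_A\big\}.$$

**Step 2: each scheme gives a linearization.** Number the elements of $\mathcal S$ by $\iota(y)\in\{1,\dots,N\}$. Define vectors of $\mathbb Z^{R+1}\times\mathbb Z^d$ by
$$\phi_a(y)=\begin{cases}\big((1,\iota(y),\dots,\iota(y)^R),\ 0\big)&\text{if $(a,y)$ is tracked,}\\ \big(0,\ c(y)\big)&\text{otherwise.}\end{cases}$$
Sums along paths have entries in $[-nN^R,nN^R]$. We identify the integer vectors with such entries with $\Gamma=\mathbb Z_q^{R+1+d}$, where $q=2nN^R+1$.

Given $(u,v)\in\Gamma$, look for two families:

- a family $T$ of at most $R$ elements, whose power sums $\sum_{y\in T}\iota(y)^i$, $0\le i\le R$, form $u$, and such that $Z_G$ divides $\Sigma T$;
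- a family $T'$ of at most $n$ elements spanned by $G$, with $\sum_{y\in T'}c(y)=v$.

Set $h'(u,v)=h(\Sigma T+\Sigma T')$ if both exist, and $h'(u,v)=0$ otherwise.

This is well defined. By Newton's identities, $T$ is unique. By Lemma 3 and the divisibility condition, $\Sigma T+\Sigma T'$ does not depend on the choice of $T'$. We tabulate $h'$ in the allowed time by enumerating the families $T$, and finding $T'$ by breadth-first search in $\{-n,\dots,n\}^d$.

For every anchor $A$ and every outcome,
$$h'\Big(\sum_{a\in A}\phi_a(Y_a)\Big)=h(X_A)\,\mathbf 1_{\mathcal E_A}.$$
This proves the first claim. For the second, it remains to find, for each $A$, a scheme with $\mathbb P(\mathcal E_A)\ge1-\eta$.

**Step 3: constructing a scheme for $A$.** We proceed in rounds. In round $j$, let $\lambda_j=\sum_{a\in A}\mathbb P(Y_a\in E_j)$. If $\lambda_j\le12M$, stop and set $j_0=j$.

Otherwise, cut $A$ into $t$ runs, each contributing between $1$ and $3$ to $\lambda_j$. This can be done greedily, merging the remainder into the last run. Then $4M<t\le\lambda_j$. Choose $M$ runs uniformly at random, and let $U$ be the family of their values that lie in $E_j$. For a given choice of runs, set
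$$p(y)=\mathbb P(y\text{ is not $K$-supplied by }U).$$

Draw one extra run uniformly from the remaining ones. Call one of these $M+1$ runs *bad* if it has a value in $E_j$ that is not $K$-supplied by the $E_j$-values of the other $M$ runs. Apply Lemma 2(i) to a family containing one such value from each bad run. It shows that there are always at most $(2K+1)L$ bad runs. By symmetry, the extra run is bad with probability at most $(2K+1)L/M\le\beta/16$.

Condition on the choice of all $M+1$ runs and on $U$. The events "$Y_a\in E_j$ and $Y_a$ is not $K$-supplied by $U$", for $a$ in the extra run, are independent. Their probabilities sum to some $x\le3$, so at least one occurs with probability at least $1-e^{-x}\ge x/4$. Hence $\mathbb E[x]\le\beta/4$. Consequently, some choice of the $M$ runs satisfies
$$\sum_{\substack{a\in A\\ \text{outside these runs}}}\ \sum_{y\in E_j}\mathbb P(Y_a=y)\,p(y)\le\frac{\beta t}4\le\frac{\beta\lambda_j}4. \tag{6}$$

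Fix this choice and let $W_j$ be the union of the corresponding windows. Set $F_j=\{y\in E_j:p(y)\le\beta\}$. By Lemma 2(ii), choose $G_j\subseteq F_j$ of size at most $2L^2$ that spans all of $F_j$. Then $E_{j+1}\subseteq E_j\setminus F_j$.

The chosen runs contribute at most $3M\le\lambda_j/4$ to $\lambda_{j+1}$. By (6), the other edges contribute at most $\lambda_j/4$. Thus $\lambda_{j+1}\le\lambda_j/2$. Since $\lambda_1\le n$, the construction stops with $j_0\le\ell+1$.

**Step 4: the scheme succeeds.** We have $\mathbb E|T_A|\le3M\ell+12M\le15M\ell$. By Markov's inequality, $|T_A|>R$ with probability at most $\eta/2$.

The family $U$ of each round is contained in $T_A$. Except with probability $d_0\beta=\eta/2$, every element of $G$ is therefore $K$-supplied by $T_A$. In that case we can extract, one after another, $d(d+1)$ disjoint subfamilies of $T_A$ of size at most $L$, with $d+1$ of them assigned to each element of $G$ and spanning it. This is possible because at most $K$ members have been removed at any time.

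Each element of $G$ divides the sum of each subfamily assigned to it. Hence $Z_G$ divides $\Sigma T_A$, and $\mathbb P(\mathcal E_A)\ge1-\eta$. ∎

### A.6 Proof of Theorem 1: Shortest anchors for pooled classifiers

Apply Proposition 5 with slack $\eta/2$. For each linearization, apply Proposition 4 to the group $\Gamma$ with slack $\eta/2$. Output the union of the lists, with the true precisions computed by convolution in $\mathcal S$. The total time is $\exp(\mathrm{poly}(L,\ell,1/\eta))$.

Given $A$, take a linearization with $\mathrm{Prec}'(A)\ge\mathrm{Prec}(A)-\eta/2$. Its list contains an anchor $A'$ of no larger cost such that
$$\mathrm{Prec}(A')\ge\mathrm{Prec}'(A')\ge\mathrm{Prec}'(A)-\eta/2\ge\mathrm{Prec}(A)-\eta. \qquad ∎$$

### A.7 Proof of Proposition 6: Derivatives do not predict anchors

We hide a random conjunction, a standard device in query lower bounds for certificates (see Blanc et al., 2022). Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. For a uniformly random set $T$ of $k$ positions, define
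$$g_0(x)=\psi\Big(\sum_ix_i-0.9b\Big),\qquad g(x)=g_0(x)+(1-g_0(x))\,\psi\Big(\sum_{i\in T}x_i-k\Big).$$
A perturbed document is positive exactly when it keeps all of $T$ or at least $0.9b$ words. So $T$ has precision $1$. By Hoeffding's inequality, an anchor of length at most $b/2$ that does not contain $T$ has precision at most $1/2+e^{-0.045b}<0.6$.

Fix $x\in[0,1]^b$. If $\sum_ix_i\ge0.9b$, then $g$ and $g_0$ have the same value and derivatives at $x$. Otherwise, this is still true unless $\sum_{i\in T}x_i>k-1/2\ge0.95k$. By Hoeffding's inequality for sampling without replacement, that event has probability at most $e^{-k/200}$.

Fix the randomness of the algorithm and run it on $g_0$. Except with probability $te^{-k/200}$, its run on $g$ is identical. The output of the run on $g_0$ is independent of $T$. If it has length at most $b/2$, it contains $T$ with probability at most $2^{-k}$. Adding the two probabilities gives the bound. ∎

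### A.8 Proof of Proposition 7: Limits of the theorem

**Part 1.** We use Theorem 1.3 of Braverman et al. (2017). For some constant $\gamma>0$, under ETH, it takes time $b^{\tilde\Omega(\log b)}$ to distinguish $b$-vertex graphs with a $k$-clique from those in which every $k$ vertices have at least a fraction $\gamma$ of non-adjacent pairs.

Take one word per vertex, give word $i$ the embedding $(1,i,i^2)$, and remove each unanchored word with probability $1/k$. The pooled sum determines how many words were removed, and which ones if there are exactly two. Let the head output $0$ if at least three words are removed, or exactly two non-adjacent ones. It outputs $1$ otherwise.

Set $F_u(j)=\mathbb P(\mathrm{Bin}(u,1/k)\le j)$ and $1-\varepsilon=F_k(2)$. The complement of a $k$-clique has length $b-k$ and precision $1-\varepsilon$.

In the other case, by averaging, any $u\ge k$ vertices have at least a fraction $\gamma$ of non-adjacent pairs. Since $F_u(j)$ is nonincreasing in $u$, an anchor of length $b-u$ has precision at most
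$$(1-\gamma)F_u(2)+\gamma F_u(1)\le F_k(2)-\frac\gamma2\Big(1-\frac1k\Big)^{k-1}\le1-\varepsilon-\frac{\gamma}{2e}.$$
An anchor satisfying (1) with $\eta=\gamma/6$ thus distinguishes the two cases.

**Part 2.** Use the same embeddings with the default sampling. Let the head output $0$ exactly when the removed words are the two endpoints of an edge. Vertex covers have precision $1$, and all other anchors have precision at most $1-2^{-b}$. With $\varepsilon=2^{-b-1}$, a shortest anchor is a minimum vertex cover.

**Part 3.** For some constant $\gamma>0$, it is NP-hard to distinguish graphs with a vertex cover of size $k$ from graphs in which any $k$ vertices leave at least a fraction $\gamma$ of the edges uncovered (Petrank, 1994).

Given a graph with $v$ vertices and edge set $E$, fix a surjection $\{0,1\}^s\to E$ with $2^s\le2|E|$. The document has one word per vertex, and $s$ groups of $v+1$ further words. The first pooling computes the parity of the number of words kept in each group, which selects an edge. The second computes whether an endpoint of that edge is kept, and this is the prediction.

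An anchor of length at most $k\le v$ leaves a free word in every group. The parities are then uniform and independent of the vertex words, so its precision is
$$1-\tfrac14\,\mathbb P(\text{the selected edge has no anchored endpoint}).$$
This equals $1$ for a vertex cover, and is at most $1-\gamma/8$ in the other case. Taking $\varepsilon=\eta=\gamma/20$ concludes the proof. ∎

## B TECHNICAL RESULTS

### B.1 Coupling sums with close moments

We use the central limit theorem of Valiant and Valiant (2010). Consider a sum of at most $n$ independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $\rho$, where $n\ge2$. It can be coupled with the centered Gaussian vector of the same covariance so that their expected Euclidean distance is $O(\rho d\log n)$.

**Lemma 1 (Moment matching).** Let $d\le L$. Let $U$ and $U'$ each be a sum of at most $n$ independent vectors of $\{-1,0,1\}^d$. Assume that their means and covariances differ by at most $1/L$ in each entry. Then they can be coupled so that $\mathbb E\|U-U'\|_1\le C_1L^2\ell$.

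*Proof.* The centered summands have norm at most $2\sqrt d$. Each sum is thus within expected $\ell_1$ distance $O(d^2\ell)$ of the Gaussian with the same mean and covariance.

The two covariances $\Sigma,\Sigma'$ differ by at most $1$ in operator norm. Both Gaussians can therefore be brought to covariance $\Sigma+I$ by adding independent centered Gaussians of covariance at most $2I$. These have expected $\ell_1$ norm $O(d)$. The means differ by at most $1$ in $\ell_1$ norm. Gluing the couplings gives the result. ∎

### B.2 Relations in a finite commutative monoid

A *family* $T$ is a finite indexed collection of elements of $\mathcal S$, possibly with repetitions, and $\Sigma T$ denotes its sum.

- An element $y$ *divides* $s$ if $s=y+s'$ for some $s'\in\mathcal S$.
- An element $y$ is *spanned* by $T$ if $y+\Sigma P=\Sigma Q$ for two subfamilies $P,Q$ of $T$, which may overlap. In that case $y$ divides $\Sigma T$.
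- An element $y$ is *$K$-supplied* by $T$ if, after deleting any $K$ or fewer members of $T$, some $L$ or fewer remaining members span $y$.

The last two properties are preserved when $T$ grows.

**Lemma 2 (Few elements are unsupplied).**

(i) In any family, at most $(2K+1)L$ members are not $K$-supplied by the other members.

(ii) Every set $F\subseteq\mathcal S$ has a subset of size at most $2L^2$ that spans every element of $F$.

*Proof.* Any $L+1$ members have $2^{L+1}>N$ subfamilies, so two distinct subfamilies have the same sum. A member belonging to exactly one of them is spanned by the other $L$.

(i) For each unsupplied member, fix a set of at most $K$ other members whose deletion witnesses the failure. Join two unsupplied members if one lies in the set fixed for the other. This graph has average degree at most $2K$. If it had more than $(2K+1)L$ vertices, Turán's theorem would give an independent set of $L+1$ members. One of them is spanned by the other $L$, which all avoid its deletion set. This is a contradiction.

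(ii) If $|F|\le2L$, take $F$ itself. Otherwise, draw $2L+1$ distinct elements of $F$ uniformly at random. By (i) with $K=0$ and symmetry, the last is not spanned by the first $2L$ with probability at most $L/(2L+1)<1/2$. Some $2L$ elements therefore leave fewer than $|F|/2$ elements unspanned. Repeat on those elements. Since $|F|\le2^L$, at most $L$ rounds are needed. ∎

For a family $G=(g_1,\dots,g_d)$, set
$$Z_G=(d+1)(g_1+\dots+g_d).$$
For each $y$ spanned by $G$, fix index sets $P_y,Q_y$ with $y+\sum_{j\in P_y}g_j=\sum_{j\in Q_y}g_j$, and let $c(y)=\mathbf 1_{Q_y}-\mathbf 1_{P_y}\in\{-1,0,1\}^d$.

**Lemma 3 (Exchange).** Let $T,T'$ be families of elements spanned by $G$ such that $\sum_{y\in T}c(y)=\sum_{y\in T'}c(y)$. Then $Z_G+\Sigma T=Z_G+\Sigma T'$.

*Proof.* The Steinitz lemma (Grinberg and Sevast'yanov, 1980) states that vectors in the unit ball of a norm on $\mathbb R^d$ with zero sum can be ordered so that all partial sums have norm at most $d$. Apply it, with the maximum norm, to the vectors $c(y)$ for $y\in T$ and $-c(y)$ for $y\in T'$.

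Process the elements in this order. Let $u$ be $(d+1,\dots,d+1)$ plus the current partial sum, so that every entry of $u$ is always at least $1$. Write $u\cdot g=\sum_ju_jg_j$. The vectors $u-\mathbf 1_{P_y}$ and $u-\mathbf 1_{Q_y}$ are nonnegative. Adding the corresponding combinations of the $g_j$ to the relation defining $c(y)$ gives
$$y+u\cdot g=(u+c(y))\cdot g,\qquad u\cdot g=y+(u-c(y))\cdot g .$$
Hence the quantity
$$u\cdot g+\Sigma(\text{unprocessed members of }T)+\Sigma(\text{processed members of }T')$$
never changes. It equals $Z_G+\Sigma T$ at the start and $Z_G+\Sigma T'$ at the end. ∎
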